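\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\MI}{MI}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\title{Linear Sketching Matches Weighted Minwise Hashing\\ at an Optimal Logarithmic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

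\begin{document}
\maketitle

\begin{abstract}
Bessa et al.\ showed that Weighted MinHash sketches of size $m=O(\log(1/\delta)/\epsilon^2)$ estimate an inner product with an error that shrinks with the overlap between the supports of the two vectors. Their method and its successors must read the entries of each vector, so they cannot follow additive updates. We remove this restriction. We give a sketch of the same size that is computed from $O(m\log n\log(\epsilon^{-1}\log n))$ oblivious \emph{linear} measurements of a length $n$ vector. Its error bound is also stronger, with tail norms in place of Euclidean norms. We then determine the cost of linearity. For $n\ge \mathrm{poly}(m)$, the Weighted MinHash guarantee takes exactly $\Theta(m\cdot\min(\epsilon^{-2},\log(1/\epsilon)\log n))$ linear measurements. So sampling provably beats every linear sketch, but only by logarithmic factors.
\end{abstract}

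\section{Introduction}

The inner product $\langle\ba,\bb\rangle=\sum_{i=1}^n\ba[i]\bb[i]$ expresses join sizes, post-join sums, document similarities, and many other statistics. When $n$ is large and many pairs must be compared, one replaces each vector by a short \emph{sketch}. The sketches $\mathcal S(\ba)$ and $\mathcal S(\bb)$ are built separately from a shared random seed, and an estimator $\mathcal F(\mathcal S(\ba),\mathcal S(\bb))$ approximates $\langle\ba,\bb\rangle$.

Accuracy is one of two things we want from a sketch. The other is that it can be maintained. A vector is often the sum of many insertions and deletions, or of pieces held by different machines, and is never available in aggregated form. Until now, the most accurate sketches have not been maintainable in this sense.

\medskip\noindent\textbf{What is Known So Far?}
A \emph{linear sketch} stores $\bPi\ba$ for a random matrix $\bPi$ that does not depend on $\ba$. It is easy to maintain, because $\bPi(\ba+\ba')=\bPi\ba+\bPi\ba'$. The AMS sketch \cite{AMS}, CountSketch \cite{CCF} and Johnson--Lindenstrauss (JL) projection all have guarantees of the following type.

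\begin{fact}[JL Projection \cite{AV}]\label{fact:jl}
Let $\epsilon,\delta\in(0,1)$, and let $\bPi\in\R^{m\times n}$ have independent uniform $\pm1/\sqrt m$ entries, for a suitable $m=O(\log(2/\delta)/\epsilon^2)$. For all $\ba,\bb\in\R^n$, with probability at least $1-\delta$,
$|\langle\bPi\ba,\bPi\bb\rangle-\langle\ba,\bb\rangle|\le\epsilon\norm\ba\norm\bb$.
\end{fact}

Let $\I=\{i:\ba[i]\ne0\text{ and }\bb[i]\neq0\}$, and let $\ba_\I,\bb_\I$ be the restrictions of the vectors to $\I$. Bessa, Daliri, Freire, Musco, Musco, Santos and Zhang used Weighted MinHash (WMH) to replace one of the two norms in Fact~\ref{fact:jl} by its restriction to $\I$.

\begin{fact}[Weighted MinHash {\cite[Theorem 2]{Bessa}}]\label{fact:wmh}
There are sketches of size $m=O(\log(1/\delta)/\epsilon^2)$ such that for all $\ba,\bb\in\R^n$, with probability at least $1-\delta$,
\begin{equation}\label{eq:wmh}
|\mathcal F(\mathcal S(\ba),\mathcal S(\bb))-\langle\ba,\bb\rangle|\le\epsilon\max\left(\norm{\ba_\I}\norm\bb,\ \norm\ba\norm{\bb_\I}\right).
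\end{equation}
\end{fact}

Daliri et al.\ \cite{Daliri} later obtained \eqref{eq:wmh} with the faster Threshold and Priority Sampling methods. To our knowledge it remains the best published guarantee of this kind. All three methods sample an entry according to its final magnitude. Daliri et al.\ point out that this is an obstacle when entries change incrementally. They suggest that streaming $\ell_2$ samplers should help, and leave open how best to proceed \cite[footnote 4]{Daliri}. In the other direction, we know of no earlier proof that linear sketches need more than $O(m)$ rows to achieve \eqref{eq:wmh}. Fact~\ref{fact:jl} only bounds the error of one matrix with one estimator.

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.27\linewidth}|p{0.33\linewidth}|p{0.30\linewidth}}
\toprule
\textbf{Method}&\textbf{Error}&\textbf{Linear measurements}\\
\midrule
JL, AMS, CountSketch&$\epsilon\norm\ba\norm\bb$&$O(\epsilon^{-2})$\\
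\midrule
WMH \cite{Bessa}, Threshold and Priority Sampling \cite{Daliri}&$\epsilon\max(\norm{\ba_\I}\norm\bb,\norm\ba\norm{\bb_\I})$&Reads the vector itself\\
\midrule
\textbf{Theorem~\ref{thm:main}}&$\epsilon\max(\norm{\ba_\I}\norm{\bb_{-k}},\norm{\ba_{-k}}\norm{\bb_\I})$&$O(\epsilon^{-2}\log n\log\frac{\log n}{\epsilon})$\\
\midrule
\textbf{Theorem~\ref{thm:lower}} (lower bound)&$\epsilon\max(\norm{\ba_\I}\norm\bb,\norm\ba\norm{\bb_\I})$&$\Omega(\min(\epsilon^{-4},\epsilon^{-2}\log n\log\frac1\epsilon))$\\
\bottomrule
\end{tabular}
\caption{Guarantees at constant failure probability. Each of the first three rows ends with a sketch of size $O(1/\epsilon^2)$. The vector $\ba_{-k}$ is $\ba$ without its $k=\lceil1/\epsilon^2\rceil$ largest entries.}
\label{tab:compare}
\end{table}

\subsection{Our Contributions}

We answer both questions; see Table~\ref{tab:compare}. Write $\bv v_{-k}$ for $\bv v$ with its $k$ entries of largest magnitude set to zero.

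\begin{theorem}[Main Result]\label{thm:main}
Let $\epsilon,\delta\in(0,1/2)$, $n\ge2$ and $k=\lceil1/\epsilon^2\rceil$. There are a sketch $\mathcal S$ of size $m=O(\log(1/\delta)/\epsilon^2)$ and an estimator $\mathcal F$ such that for all $\ba,\bb\in\R^n$, with probability at least $1-\delta$,
\[
|\mathcal F(\mathcal S(\ba),\mathcal S(\bb))-\langle\ba,\bb\rangle|\le\epsilon\max\left(\norm{\ba_\I}\norm{\bb_{-k}},\ \norm{\ba_{-k}}\norm{\bb_\I}\right).
\]
Moreover, $\mathcal S(\ba)$ is computed from the seed and $\bPi\ba$ alone, where $\bPi\in\{0,\pm1\}^{r\times n}$ is a random matrix with
\[
r=O\left(\frac{\log(1/\delta)}{\epsilon^2}\cdot\log n\cdot\log\frac{\log n}{\epsilon}\right).
\]
The matrix is built from $4$-wise independent hash functions. Each of its columns has $O(\log\frac1\delta\log\frac{\log n}{\epsilon})$ non-zero entries in expectation.
\end{theorem}

Since $\norm{\bv v_{-k}}\le\norm{\bv v}$, Theorem~\ref{thm:main} implies Fact~\ref{fact:wmh}. The gain in accuracy can be large. If the $i^\text{th}$ largest entry of each vector is proportional to $1/i$, the bound improves by a factor of order $1/\epsilon$, and for two $k$-sparse vectors it is zero. As $\norm{\bv v_{-k}}\le\norm{\bv v}_1/\sqrt k$, the error is also at most $\epsilon^2\norm\ba_1\norm\bb_1$. This is the order of the CountSketch bound in \cite{LPT}, which is incomparable to \eqref{eq:wmh}.

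The principal contribution is the second half of the theorem. Its logarithmic factors cannot be avoided, even under the weaker requirement \eqref{eq:wmh} and even if only one vector is compressed.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\epsilon,\delta\in(0,1/100]$ and $n\ge(\ln(1/\delta)/\epsilon^2)^4$. Suppose that a random seed determines a matrix $\bPi\in\R^{r\times n}$. Suppose that for all $\ba,\bb\in\R^n$, an estimator that sees the seed, $\bPi\ba$ and all of $\bb$ meets the error bound in \eqref{eq:wmh} with probability at least $1-\delta$. Then
\[
r=\Omega\left(\frac{\log(1/\delta)}{\epsilon^2}\cdot\min\left(\frac1{\epsilon^2},\ \log n\cdot\log\frac1\epsilon\right)\right).
\]
\end{theorem}

The first term of the minimum is attained by a simple change to the JL estimator (Theorem~\ref{thm:warmup}). The second term matters only when $\log n\le1/\epsilon^2$. In that case $\log\frac{\log n}\epsilon\le3\log\frac1\epsilon$, so Theorem~\ref{thm:main} attains it. Hence the bound is tight in all three parameters.

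\begin{corollary}[The Cost of Linearity]\label{cor:tight}
For $\epsilon,\delta,n$ as in Theorem~\ref{thm:lower}, the least number of rows of a linear sketch that satisfies \eqref{eq:wmh} with probability $1-\delta$ is
$\Theta\big(\epsilon^{-2}\log\frac1\delta\cdot\min(\epsilon^{-2},\log n\log\frac1\epsilon)\big)$.
\end{corollary}

In particular, WMH does beat \emph{all} linear sketches. Among bounds that are free of $n$, the gap is exactly $\epsilon^{-2}$ against $\epsilon^{-4}$. In every dimension, however, it is at most a factor $O(\log n\log\frac1\epsilon)$.

\subsection{Motivating Application: Searching Tables that Change}

In the dataset search application of \cite{Bessa}, a table is a vector indexed by join keys, and post-join statistics are inner products. Most pairs of tables share few keys, which is when \eqref{eq:wmh} is far better than Fact~\ref{fact:jl}.

Now suppose that a column records net sales per product, and that sales and refunds arrive at many stores. A product that is negligible in every store can be large in total, and a large entry can later cancel. The sampling methods above need the aggregated column. With Theorem~\ref{thm:main}, each store keeps $\bPi$ times its own vector. An update touches $O(\log\frac1\delta\log\frac{\log n}\epsilon)$ counters in expectation. Counters can be added across stores, or subtracted to isolate a time window, and the result is then reduced to $m$ numbers for the search index. The error depends only on the final vectors. Only the counters, and not the reduced sketch, accept further updates.

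\subsection{Paper Roadmap}

Section~\ref{sec:related} discusses earlier work and the tools we borrow. Section~\ref{sec:warmup} obtains \eqref{eq:wmh} from $O(\log(1/\delta)/\epsilon^4)$ measurements. Section~\ref{sec:main} presents the method behind Theorem~\ref{thm:main}, and Section~\ref{sec:lower} presents the hard instance behind Theorem~\ref{thm:lower}. Complete proofs are in Appendix~\ref{app:proofs}. Our results are theoretical: we have not optimized constants or run experiments.

\section{Related Work}\label{sec:related}

\noindent\textbf{Coordinated Sampling.}
The closest works are \cite{Bessa,Daliri}. They extend to real vectors a bound for set intersection, whose optimality is studied in \cite{PSW}. An extension to matrix products appears in \cite{DaliriMatrix}. Tail norms are a known benefit of sampling without replacement (see \cite{CPW}), and we do not regard them as the hard part of Theorem~\ref{thm:main} when the vector can be read directly.

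\myparagraph{Sampling from Linear Sketches}
Linear sketches can draw an index with probability proportional to its squared value \cite{MW,AKO,JW}. Cohen, Pagh and Woodruff \cite{CPW} draw $k$ such samples without replacement. Their two-pass method returns exact values using $O(k\log^2n)$ words. Their one-pass method returns values with relative error $\epsilon$, at the price of a factor $\epsilon^{-2}$ in size. The estimators in \cite{Bessa,Daliri} divide by a non-linear function of the sampled values, so noisy values bias them. Controlling this bias term by term, with $k=\epsilon^{-2}$ samples, leads to size $\epsilon^{-4}$ or more. Our estimator tolerates \emph{constant} relative noise in each value.

\myparagraph{Hierarchical Subsampling}
Looking for heavy entries in nested subsamples is due to Indyk and Woodruff \cite{IW}. Braverman and Ostrovsky \cite{BO} observed that one may set aside any collection of heavy entries and subsample the rest without introducing bias, using only pairwise independence. Our Lemma~\ref{lem:ideal} is a stopping time form of their observation. We apply it to two vectors that choose their heavy entries separately. We also borrow two other devices. Subtracting heavy entries before estimating a join size comes from skimmed sketches \cite{GGR}. Estimating a tail norm by subsampling comes from Nakos and Song \cite{NS}.

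\myparagraph{Lower Bounds for Linear Sketches}
Price and Woodruff \cite{PW} prove lower bounds for sparse recovery by treating measurements of a noisy vector as a Gaussian channel. Gaussian noise on a random support is used in \cite{ACS}. Our Lemma~\ref{lem:leverage} is the uniform sampling argument of Cohen et al.\ \cite{CLM}, and the use of mutual information to limit tests of independence goes back to Ahlswede and Csisz\'ar \cite{AC}. We combine these tools across many scales of sparsity.

\section{Warmup: Thresholded JL Projection}\label{sec:warmup}

\noindent\textbf{Notation.}
Vectors and matrices are bold. We write $\bv v[i]$ for an entry, and abbreviate $a_i=\ba[i]$ and $b_i=\bb[i]$. The norm $\norm\cdot$ is Euclidean, $[n]=\{1,\dots,n\}$, and $\log$ has base $2$. For a set $S$, the vector $\bv v_S$ agrees with $\bv v$ on $S$ and is zero elsewhere. As in \cite{Bessa}, the size of a sketch is the number of numbers it stores, and the shared seed is not counted.

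A \emph{CountSketch matrix} with $B$ rows has one non-zero entry in each column $i$, equal to a sign $s(i)$ and placed in row $h(i)\in[B]$. The functions $h$ and $s$ are independent of each other, and each is uniform and $4$-wise independent.

\myparagraph{A method with no dependence on $n$}
When $\I$ is empty, \eqref{eq:wmh} demands the exact answer $0$. The usual JL estimator fails this test, but rounding small estimates to zero repairs it.

\begin{theorem}[Intermediate Result: Thresholded JL]\label{thm:warmup}
For $\epsilon,\delta\in(0,1/2)$, there is a linear sketch with $O(\log(1/\delta)/\epsilon^4)$ rows that satisfies \eqref{eq:wmh} with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:warmup}. The method is expensive because it must tell an inner product of order $\epsilon^2\norm\ba\norm\bb$ from zero. To use fewer rows, we will locate shared indices explicitly.

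\section{Main Result: First-Detection Sampling}\label{sec:main}

Consider nested random sets $[n]=S_0\supseteq S_1\supseteq\cdots\supseteq S_L$, each keeping about half of the one before. Let $\theta$ be the noise level of a CountSketch of $\ba$ with $O(k)$ rows. For $\ba_{S_j}$ the noise level falls to $\theta_j=2^{-j/2}\theta$. So entry $i$ becomes detectable near the level where $\theta_j\approx|a_i|$, provided that it survives that long. This happens with probability about $\min(1,a_i^2/\theta^2)$. The detected entries therefore resemble a sample weighted by squared magnitude, and sharing the sets $S_j$ coordinates the samples of different vectors.

The difficulty is that a newly detected entry is barely above the noise. We know its value, and hence its sampling probability, only up to a constant factor.

\myparagraph{Deriving the Estimator}
We never compute the sampling probability. Instead we record the level $J^a_i$ at which entry $i$ is \emph{first} detected. This level is noisy, but it is a stopping time for the subsampling process. So is $J_i=\max(J_i^a,J_i^b)$. Because $2^j\ind{i\in S_j}$ is a martingale, the weight $2^{J_i}\ind{i\in S_{J_i}}$ has expectation exactly $1$, whatever the distribution of $J_i$ may be.

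It remains to multiply this weight by an estimate of $a_ib_i$. We read the values from fresh CountSketches that play no part in detection. Each sketch keeps two independent readings. The estimator uses the first for $\ba$ and the second for $\bb$, so that their errors are independent. A reading may have constant relative error, but this only multiplies the variance by a constant.

\myparagraph{Short Names}
Detection among $n$ candidates would need $\Theta(\log n)$ repetitions per level. To reach the optimal bound, we first hash indices to $K=\mathrm{poly}(k\log n)$ \emph{names}. The same names are used at every level, which lets us recognize a first detection.

\myparagraph{The Algorithm}
Let $k$ be a power of two, and set
\[
W=2^{18}k,\qquad B=128W,\qquad L=\lceil\log(128n)\rceil,\qquad K=Q^{15},
\]
where $Q$ is the least power of two with $Q\ge W(L+1)$. Let $R$ be the least odd integer with $R\ge136\ln Q$. The seed specifies the following mutually independent objects.
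\begin{itemize}
\item CountSketch matrices $\bv C_1,\dots,\bv C_{2^{13}}$ of size $256k\times n$. Only their first rows are used.
\item Uniform $4$-wise independent functions $g_1,\dots,g_L:[n]\to\{0,1\}$. They define $S_0=[n]$ and $S_j=\{i\in S_{j-1}:g_j(i)=1\}$.
\item A CountSketch matrix $\bv N$ of size $K\times n$, with row function $\nu$ and signs $\sigma$. We call $\nu(i)$ the name of $i$.
\item CountSketch matrices of size $B\times K$: the matrices $\bv D_1,\dots,\bv D_R$ for detection, and $\bv V_j^1,\bv V_j^2$ for $0\le j\le L$ for reading values.
\end{itemize}
Algorithm~\ref{alg:measure} defines $\bPi$, Algorithm~\ref{alg:sketch} reduces $\bPi\ba$ to a short sketch, and Algorithm~\ref{alg:estimate} is the estimator.

\begin{algorithm}[t]
\caption{Linear Measurements}\label{alg:measure}
\begin{algorithmic}[1]
\Require Vector $\ba\in\R^n$, parameter $k$, random seed.
\Ensure Measurements $\bPi\ba$.
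\State Record $Z_\ell=(\bv C_\ell\ba)[1]$ for $\ell=1,\dots,2^{13}$.
\For{$j=0,\dots,L$}
\State With $\bx_j=\bv N\ba_{S_j}$, record $\bv D_1\bx_j,\dots,\bv D_R\bx_j$, $\bv V^1_j\bx_j$ and $\bv V^2_j\bx_j$. \Comment{$\bx_j$ is not stored}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{First-Detection Sketch}\label{alg:sketch}
\begin{algorithmic}[1]
\Require Measurements $\bPi\ba$, random seed.
\Ensure Sketch $\mathcal S(\ba)$, a list of at most $4W$ tuples.
\State Let $\theta$ be the $256^\text{th}$ largest of the values $|Z_\ell|$, and let $\theta_j=2^{-j/2}\theta$.
\For{$j=0,\dots,L$}
\State For $t\in[K]$, let $\bv z_j[t]$ be the median of $(\bv D_\ell^T\bv D_\ell\bx_j)[t]$ over $\ell\in[R]$.
\State \emph{Flag} $t$ at level $j$ if $|\bv z_j[t]|>\theta_j$. Let $\tilde\bx_j$ be $\bv z_j$ with all other entries set to $0$.
\State For $s=1,2$, let $\hat\bx_j^s=\tilde\bx_j+(\bv V_j^s)^T(\bv V_j^s\bx_j-\bv V_j^s\tilde\bx_j)$.
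\EndFor
\State For each name $t$ that is ever flagged, form $(t,j,\hat\bx^1_j[t],\hat\bx^2_j[t])$ with $j$ the first such level.
\State \Return these tuples, or the empty list if there are more than $4W$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{First-Detection Estimate}\label{alg:estimate}
\begin{algorithmic}[1]
\Require Sketches $\mathcal S(\ba)$ and $\mathcal S(\bb)$ built with the same $k$ and seed.
\Ensure Estimate of $\langle\ba,\bb\rangle$.
\State Find all pairs $(t,j,u_1,u_2)\in\mathcal S(\ba)$ and $(t,j',v_1,v_2)\in\mathcal S(\bb)$ with the same name $t$.
\State \Return the sum of $2^{\max(j,j')}\,u_1v_2$ over these pairs.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[One Repetition]\label{lem:one}
For all $\ba,\bb\in\R^n$, with probability at least $2/3$, the output of Algorithm~\ref{alg:estimate} is within
$\frac{340}{\sqrt k}\max(\norm{\ba_\I}\norm{\bb_{-k}},\norm{\ba_{-k}}\norm{\bb_\I})$
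of $\langle\ba,\bb\rangle$.
\end{lemma}

Theorem~\ref{thm:main} follows by taking a median. The analysis, in Appendix~\ref{app:main}, has four steps. We show that $\theta$ is a valid noise level. We show that detection works at all levels at once, where a maximal inequality avoids the loss of a factor $L$. We bound the variance of an ideal estimator that knows the exact values. Finally, we account for the noise in the readings.

With tuples sorted by name, Algorithm~\ref{alg:estimate} takes $O(k)$ time. Algorithm~\ref{alg:sketch} scans all names, so its running time is polynomial in $k\log n$, with a large exponent.

\section{Lower Bound: The Cost of Linearity}\label{sec:lower}

A sampling method can see the scale of a vector before choosing what to store. A linear sketch must prepare for every scale in advance. We turn this observation into a hard instance.

\myparagraph{The Hard Instance}
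Let $d=\lfloor n/2\rfloor$ and $\gamma=256\epsilon^2$. Let $\mathcal Q$ be the set of powers of two in $[n^{-1/2},n^{-1/4}]$, and fix a density $q\in\mathcal Q$. Split $[2d]$ uniformly at random into sets $T$ and $U$ of size $d$. Let $\bv G$ have independent standard Gaussian entries on $T$, and let $\bv X$ have independent Bernoulli$(q)$ entries $X_i$ on $U$. Both are zero elsewhere. The inputs are
\[
\ba=\bv X+\sqrt q\,\bv G,\qquad\bb=\bv Y,
\]
where $\bv Y$ is a binary vector supported on $U$. Under the distribution $P_0$, each $Y_i$ is a fresh Bernoulli$(q)$ variable. Under $P_1$, each $Y_i$ independently copies $X_i$ with probability $\gamma$, and is fresh otherwise. The inputs are independent of the seed.

The Gaussian noise only doubles $\E\norm\ba^2$, and it lies outside $\I$. So an estimator that satisfies \eqref{eq:wmh} must distinguish $P_0$ from $P_1$, for every $q\in\mathcal Q$.

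\myparagraph{Why Many Rows are Needed}
Let $\boldsymbol\pi_i$ be column $i$ of $\bPi$, and let $\bPi_T$ consist of the columns in $T$. For $i\in U$ define
\begin{equation}\label{eq:tau}
\tau_i=\min\{\norm{\bv w}^2:\bPi_T\bv w=\boldsymbol\pi_i\},
\end{equation}
with $\tau_i=\infty$ if no such $\bv w$ exists. The ratio $\tau_i/q$ is the signal-to-noise ratio at which the sketch sees $X_i$. The number of rows limits these ratios, since $\E\sum_i\min(1,\tau_i)\le2r$.

When $\tau_i/q$ is well below $\log(1/\gamma)$, index $i$ gives little evidence of correlation, of order $\gamma^2\tau_i$ once $\tau_i\le q$. When the ratio is larger, the evidence is at most $O(\gamma q)$, because a copied non-zero entry is that rare. Summed over all $q\in\mathcal Q$, index $i$ contributes $O(\gamma^2|\mathcal Q|+\gamma/\log(1/\gamma))\cdot\min(1,\tau_i)$. Each of the $\Theta(\log n)$ densities requires evidence $\Omega(\log(1/\delta))$. Appendix~\ref{app:lower} makes this accounting precise.

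\begin{thebibliography}{99}\small
\bibitem{AC} R. Ahlswede and I. Csisz\'ar. Hypothesis testing with communication constraints. \emph{IEEE Transactions on Information Theory}, 1986.
\bibitem{ACS} S. Ahmadian, E. Cohen and U. Stemmer. The cost of compression: Tight quadratic black-box attacks on sketches for $\ell_2$ norm estimation. arXiv:2507.16345, 2025.
\bibitem{AMS} N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. \emph{JCSS}, 1999.
\bibitem{AKO} A. Andoni, R. Krauthgamer and K. Onak. Streaming algorithms via precision sampling. \emph{FOCS}, 2011.
\bibitem{AV} R. Arriaga and S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. \emph{Machine Learning}, 2006.
\bibitem{Bessa} A. Bessa, M. Daliri, J. Freire, C. Musco, C. Musco, A. Santos and H. Zhang. Weighted minwise hashing beats linear sketching for inner product estimation. \emph{PODS}, 2023. arXiv:2301.05811.
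\bibitem{BO} V. Braverman and R. Ostrovsky. Recursive sketching for frequency moments. arXiv:1011.2571, 2010.
\bibitem{CCF} M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. \emph{ICALP}, 2002.
\bibitem{CPW} E. Cohen, R. Pagh and D. Woodruff. WOR and $p$'s: Sketches for $\ell_p$-sampling without replacement. \emph{NeurIPS}, 2020. arXiv:2007.06744.
\bibitem{CLM} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem{DaliriMatrix} M. Daliri, J. Freire, D. Li and C. Musco. Matrix product sketching via coordinated sampling. arXiv:2501.17836, 2025.
\bibitem{Daliri} M. Daliri, J. Freire, C. Musco, A. Santos and H. Zhang. Sampling methods for inner product sketching. \emph{PVLDB}, 2024. arXiv:2309.16157.
\bibitem{GGR} S. Ganguly, M. Garofalakis and R. Rastogi. Processing data-stream join aggregates using skimmed sketches. \emph{EDBT}, 2004.
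\bibitem{IW} P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. \emph{STOC}, 2005.
\bibitem{JW} R. Jayaram and D. Woodruff. Perfect $L_p$ sampling in a data stream. \emph{FOCS}, 2018.
\bibitem{LPT} K. G. Larsen, R. Pagh and J. T\v{e}tek. CountSketches, feature hashing and the median of three. \emph{ICML}, 2021. arXiv:2102.02193.
\bibitem{MW} M. Monemizadeh and D. Woodruff. 1-pass relative-error $L_p$-sampling with applications. \emph{SODA}, 2010.
\bibitem{NS} V. Nakos and Z. Song. Stronger $\ell_2/\ell_2$ compressed sensing; without iterating. \emph{STOC}, 2019.
\bibitem{PSW} R. Pagh, M. St\"ockel and D. Woodruff. Is min-wise hashing optimal for summarizing set intersection? \emph{PODS}, 2014.
\bibitem{PW} E. Price and D. Woodruff. $(1+\epsilon)$-approximate sparse recovery. \emph{FOCS}, 2011.
\end{thebibliography}

\appendix
\section{Additional Proofs}\label{app:proofs}

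\subsection{Thresholded JL Analysis}\label{app:warmup}

\begin{proof}[Proof of Theorem~\ref{thm:warmup}]
Take $\bPi$ from Fact~\ref{fact:jl} with accuracy $\eta=\epsilon^2/9$ and failure probability $\delta/3$. Let $\hat p=\langle\bPi\ba,\bPi\bb\rangle$. Return $\hat p$ if $|\hat p|>4\eta\norm{\bPi\ba}\norm{\bPi\bb}$, and return $0$ otherwise.

The answer is exact if either vector is zero, so by scaling we may assume $\norm\ba=\norm\bb=1$. Let $p=\langle\ba,\bb\rangle$. Apply Fact~\ref{fact:jl} to the pairs $(\ba,\bb)$, $(\ba,\ba)$ and $(\bb,\bb)$. With probability at least $1-\delta$, we have $|\hat p-p|\le\eta$ and $\norm{\bPi\ba}\norm{\bPi\bb}\in[1/2,2]$.

If we return $\hat p$, then $|p|>\eta$ and the error is at most $\eta\le\sqrt{\eta|p|}$. If we return $0$, then $|p|\le9\eta$ and the error is $|p|\le3\sqrt{\eta|p|}$. In both cases it is at most $\epsilon\sqrt{|p|}$. By Cauchy--Schwarz, $\sqrt{|p|}\le\max(\norm{\ba_\I},\norm{\bb_\I})$.
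\end{proof}

\subsection{First-Detection Sampling Analysis}\label{app:main}

For $\tau>0$ let $\phi(u,\tau)=\min(1,u^2/\tau^2)$, and let $\phi(u,0)=\ind{u\neq0}$. Define
\[
\Phi(\bv v,\tau)=\sum_i\phi(\bv v[i],\tau).
\]
The function $\Phi$ is non-increasing in $\tau$. We use three further properties, all valid for every $\tau\ge0$. At most $\Phi(\bv v,\tau)$ entries exceed $\tau$ in magnitude. Next, $\sum_i\min(\bv v[i]^2,\tau^2)=\tau^2\Phi(\bv v,\tau)$. Finally, $\phi(u,\tau/c)\le c^2\phi(u,\tau)$ for $c\ge1$.

\begin{lemma}[Standard CountSketch Bounds]\label{lem:cs}
Let $\bv C$ be a CountSketch matrix with $B'$ rows. For fixed $\bv u,\bv v$, index $t$ and $\tau\ge0$:
\begin{enumerate}
\item $\langle\bv C\bv u,\bv C\bv v\rangle$ has mean $\langle\bv u,\bv v\rangle$ and variance at most $2\norm{\bv u}^2\norm{\bv v}^2/B'$.
\item $\E\norm{\bv C\bv v}_4^4\le\norm{\bv v}_4^4+3\norm{\bv v}^4/B'$.
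\item Each of $|(\bv C\bv v)[1]|$ and $|(\bv C^T\bv C\bv v)[t]-\bv v[t]|$ exceeds $\tau$ with probability at most $\Phi(\bv v,\tau)/B'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Claim 1 is \cite[Lemma 3]{LPT}. For Claim 2, expand the fourth power of one entry of $\bv C\bv v$. Only terms whose signs are paired survive, so its expectation is $\sum_i\bv v[i]^4/B'+3\sum_{i\ne i'}\bv v[i]^2\bv v[i']^2/B'^2$. Now sum over the $B'$ entries.

In Claim 3, both quantities have the form $|\sum_i\xi_is(i)\bv v[i]|$, where the $\xi_i$ are indicators determined by $h$ with $\E\xi_i\le1/B'$. Each entry with $|\bv v[i]|>\tau$ appears with probability at most $1/B'$. The remaining terms have a sum with second moment at most $\sum_{i:|\bv v[i]|\le\tau}\bv v[i]^2/B'$, and they vanish if $\tau=0$. A union bound and Chebyshev's inequality finish the proof.
\end{proof}

\myparagraph{Choosing the Threshold}
We first analyze line 1 of Algorithm~\ref{alg:sketch}.

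\begin{lemma}\label{lem:theta}
With probability at least $1-1/128$, both $\theta\le\norm{\ba_{-k}}/\sqrt k$ and $\Phi(\ba,\theta)\le W/128$.
\end{lemma}
\begin{proof}
Let $\tau=\norm{\ba_{-k}}/\sqrt k$. The $k$ largest entries contribute at most $k$ to $\Phi(\ba,\tau)$, and so do the others. By Lemma~\ref{lem:cs}, $\Pr[|Z_\ell|>\tau]\le2k/(256k)=1/128$. The number of $\ell$ with $|Z_\ell|>\tau$ thus has mean and variance at most $64$. So $\Pr[\theta>\tau]\le64/192^2=1/576$.

Note that $W/128=2048k$. If $\ba$ has at most $2048k$ non-zero entries, the second conclusion always holds. Otherwise, by continuity, there is $\tau'>0$ with $\Phi(\ba,\tau')=2048k$, and it suffices to show that $\theta\ge\tau'$.

Write $Z_\ell=\sum_i\xi_is(i)a_i$ with $\xi_i=\ind{h(i)=1}$. The variable $\sum_i\xi_i\phi(a_i,\tau')$ has mean $8$ and variance at most $8$, so it is at least $4$ with probability at least $1/2$. Fix an $h$ for which this happens. Over the signs, $\E Z_\ell^2=\sum_i\xi_ia_i^2\ge4\tau'^2$ and $\E Z_\ell^4\le3(\E Z_\ell^2)^2$. The Paley--Zygmund inequality gives $Z_\ell^2\ge\frac14\E Z_\ell^2$ with probability at least $3/16$. Overall, $\Pr[|Z_\ell|\ge\tau']\ge3/32$.

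The number of $\ell$ with $|Z_\ell|\ge\tau'$ therefore has mean $\mu\ge768$ and variance at most $\mu$. It is below $256$ with probability at most $\mu/(2\mu/3)^2\le3/1024$. Finally, $1/576+3/1024<1/128$.
\end{proof}

From now on we fix the matrices $\bv C_\ell$ and assume that the thresholds $\theta^a$ and $\theta^b$ of both vectors satisfy Lemma~\ref{lem:theta}. Definitions and claims stated for $\ba$ apply to $\bb$ as well. We drop the superscript when only $\ba$ is involved.

\myparagraph{Detection at All Levels}
Call $i$ \emph{visible for $\ba$ at level $j$} if $i\in S_j$ and $|a_i|>\theta_j/Q^3$. Let $\bv u_j$ be $\ba_{S_j}$ with these entries set to zero. Let $\mathcal E$ be the event that the following hold for both vectors and all $0\le j\le L$.
\begin{enumerate}
\item[(E1)] $S_L=\emptyset$ and $\Phi(\ba_{S_j},\theta_j)\le W$.
\item[(E2)] $\nu$ is injective on the set of indices that are visible for either vector at any level.
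\item[(E3)] $\norm{\bv N\bv u_j}_\infty\le\theta_j/Q$ and $\Phi(\bx_j,\theta_j)\le2W$.
\item[(E4)] $\norm{\bv z_j-\bx_j}_\infty\le\theta_j/4$.
\end{enumerate}
This event does not depend on the matrices $\bv V_j^s$.

\begin{lemma}\label{lem:good}
$\Pr[\mathcal E]\ge1-4/128$.
\end{lemma}
\begin{proof}
\textbf{(E1).} We have $\Pr[S_L\ne\emptyset]\le n2^{-L}\le1/128$. Also,
\[
\Phi(\ba_{S_j},\theta_j)\le2^j\sum_{i\in S_j}\phi(a_i,\theta).
\]
The right side is a non-negative martingale in $j$ that starts at $\Phi(\ba,\theta)\le W/128$. By Doob's maximal inequality, it ever exceeds $W$ with probability at most $1/128$. So (E1) fails with probability at most $3/128$. Fix sets $S_j$ that satisfy it.

\textbf{(E2).} For each vector and level, at most $\Phi(\ba_{S_j},\theta_j/Q^3)\le Q^6W$ indices are visible. This gives at most $2Q^7$ in total. Two of them share a name with probability at most $2Q^{14}/K=2/Q$.

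\textbf{(E3).} If $\theta=0$, then $\bv u_j=\bv 0$ and $\bx_j$ has at most $W$ non-zero entries, so (E3) holds. Let $\theta>0$. Then $\norm{\bv u_j}^2\le W\theta_j^2$ and $\norm{\bv u_j}_4^4\le W\theta_j^4/Q^6$. Claim 2 of Lemma~\ref{lem:cs} and Markov's inequality give
\[
\Pr[\norm{\bv N\bv u_j}_\infty>\theta_j/Q]\le Q^4\left(\frac W{Q^6}+\frac{3W^2}{K}\right)\le\frac{2W}{Q^2}.
\]
Next let $\bv w$ be $\ba_{S_j}$ with its \emph{large} entries, those exceeding $\theta_j$ in magnitude, set to zero. By Claim 1 of Lemma~\ref{lem:cs}, $\norm{\bv N\bv w}^2\le2\norm{\bv w}^2$ except with probability $2/K$. The vectors $\bx_j$ and $\bv N\bv w$ differ only at names of large entries. Hence
\[
\Phi(\bx_j,\theta_j)\le\#\{\text{large entries}\}+2\norm{\bv w}^2/\theta_j^2\le2\Phi(\ba_{S_j},\theta_j)\le2W.
\]
Over both vectors and all levels, (E3) fails with probability at most $2(L+1)(2W/Q^2+2/K)\le5/Q$.

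\textbf{(E4).} Fix $\bv N$ satisfying (E3). Then $\Phi(\bx_j,\theta_j/4)\le32W=B/4$. By Claim 3 of Lemma~\ref{lem:cs}, each of the $R$ estimates of $\bx_j[t]$ errs by more than $\theta_j/4$ with probability at most $1/4$. By Hoeffding's inequality, their median does so with probability at most $e^{-R/8}\le Q^{-17}$. There are $2(L+1)K\le Q^{16}$ medians, so (E4) fails with probability at most $1/Q$.

The total is at most $3/128+8/Q\le4/128$.
\end{proof}

\myparagraph{Stopping Times}
The following version of the first detection level is defined whether or not $\mathcal E$ holds. For $i\in[n]$, let $J_i^a$ be the least $j\ge0$ such that
\[
j=L,\qquad\text{or}\qquad|a_i|>2\theta_j,\qquad\text{or}\qquad\big(|a_i|>\theta_j/2\text{ and $\nu(i)$ is flagged at level $j$}\big).
\]
Say that $i$ is \emph{caught for $\ba$} if $i\in S_{J_i^a}$.

\begin{lemma}\label{lem:caught}
On the event $\mathcal E$:
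\begin{enumerate}
\item If $i$ is caught for $\ba$ and $j=J_i^a$, then $|a_i|>\theta_j/2$ and $|\sigma(i)\bx_j[\nu(i)]-a_i|\le\theta_j/Q$.
\item The names ever flagged for $\ba$ are exactly the names of the indices $i$ caught for $\ba$, and $\nu(i)$ is first flagged at level $J_i^a$. Distinct indices that are caught for either vector have distinct names.
\item $\norm{\bx_j-\tilde\bx_j}^2\le4W\theta_j^2$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (E2) and (E3), $\bx_j[t]$ is within $\theta_j/Q$ of $\sigma(i)a_i$ if $t$ is the name of an index $i$ visible for $\ba$ at level $j$. Otherwise it is within $\theta_j/Q$ of zero. With (E4) and $Q\ge4$, this has two consequences.
\begin{enumerate}
\item[(i)] A name flagged at level $j$ is the name of some $i\in S_j$ with $|a_i|>\theta_j/2$.
\item[(ii)] If $i\in S_j$ and $|a_i|>2\theta_j$, then $\nu(i)$ is flagged at level $j$.
\end{enumerate}

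\textbf{Claim 1.} Since $S_L=\emptyset$, we have $j<L$. So $|a_i|>\theta_j/2$ by the definition of $J_i^a$. Thus $i$ is visible at level $j$, which gives the second inequality.

\textbf{Claim 2.} Caught indices are visible, so their names are distinct by (E2). Let $i$ be caught for $\ba$. Its name is flagged at level $J_i^a$, either by definition or by (ii). Suppose it were also flagged at a level $j<J_i^a$. The index supplied by (i) is visible and has the same name, so it equals $i$. Then $J_i^a\le j$, a contradiction. Conversely, suppose $t$ is flagged at level $j$. The index $i$ supplied by (i) has $J_i^a\le j$ and $i\in S_j\subseteq S_{J_i^a}$, so it is caught.

\textbf{Claim 3.} If $t$ is flagged at level $j$, then $|\bx_j[t]-\tilde\bx_j[t]|\le\theta_j/4\le|\bx_j[t]|$. If not, the difference is $|\bx_j[t]|\le5\theta_j/4$. In both cases its square is at most $\frac{25}{16}\min(\bx_j[t]^2,\theta_j^2)$. Sum over $t$ and apply (E3).
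\end{proof}

\begin{lemma}[Sketch Size]\label{lem:size}
The probability that $\mathcal E$ holds and more than $4W$ names are flagged for $\ba$ is at most $1/128$.
\end{lemma}
\begin{proof}
For $a_i\neq0$, let $j_i\ge0$ be the least integer with $|a_i|>2^{-j_i/2}\theta/2$. Then $2^{-j_i}\le4\phi(a_i,\theta)$. On $\mathcal E$, a caught index has $a_i\ne0$, $j_i\le L$ and $i\in S_{j_i}$. The expected number of indices with these properties is at most $4\Phi(\ba,\theta)\le4W/128$. Apply Markov's inequality and Lemma~\ref{lem:caught}.
\end{proof}

\myparagraph{Analysis with Exact Values}
For $i\in\I$ define
\[
J_i=\max(J_i^a,J_i^b),\qquad\omega_i=2^{J_i}\ind{i\in S_{J_i}},\qquad\Delta_i^2=(\theta^a)^2b_i^2+(\theta^b)^2a_i^2.
\]
Let $\Delta^2=\sum_{i\in\I}\Delta_i^2$. The ideal estimator is $F^*=\sum_{i\in\I}\omega_ia_ib_i$. If $J_i>j$, then $|a_i|\le2\theta_j^a$ or $|b_i|\le2\theta_j^b$. Therefore, for $j\ge0$,
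\begin{equation}\label{eq:notyet}
J_i>j\quad\Longrightarrow\quad2^ja_i^2b_i^2\le4\Delta_i^2.
\end{equation}
The next lemma does not condition on $\mathcal E$.

\begin{lemma}\label{lem:ideal}
$\E\omega_i=1$ for all $i\in\I$, and $\E(F^*-\langle\ba,\bb\rangle)^2\le8\Delta^2$.
\end{lemma}
\begin{proof}
Telescoping $2^j\ind{i\in S_j}$ from $j=0$ to $J_i$ gives
\[
\omega_i-1=\sum_{j=0}^{L-1}\zeta_{ij},\qquad\zeta_{ij}=2^j\,\ind{i\in S_j,\ J_i>j}\,(2g_{j+1}(i)-1).
\]
Flags at levels up to $j$ depend only on $\bv N$, the matrices $\bv D_\ell$, and $g_1,\dots,g_j$. These objects therefore determine the indicator in $\zeta_{ij}$, and all $\zeta_{i'j'}$ with $j'<j$. Given them, the signs $2g_{j+1}(i)-1$ have mean zero and are pairwise independent. So the $\zeta_{ij}$ have mean zero and are pairwise uncorrelated.

We have $\E\zeta_{ij}^2\le4^j\Pr[i\in S_j]=2^j$. By \eqref{eq:notyet}, $\zeta_{ij}$ is identically zero unless $2^ja_i^2b_i^2\le4\Delta_i^2$. Summing a geometric series for each $i$,
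\[
\E(F^*-\langle\ba,\bb\rangle)^2=\sum_{i\in\I}\sum_ja_i^2b_i^2\,\E\zeta_{ij}^2\le\sum_{i\in\I}8\Delta_i^2.\qedhere
\]
\end{proof}

\myparagraph{Analysis with Noisy Values}
Let $F$ be the output of Algorithm~\ref{alg:estimate} when the limit of $4W$ tuples is ignored.

\begin{lemma}\label{lem:noise}
$\E\big[|F-F^*|\cdot\ind{\mathcal E}\big]\le21\Delta$.
\end{lemma}
\begin{proof}
Fix all randomness other than the matrices $\bv V_j^s$, and suppose that $\mathcal E$ holds. Let $H$ be the set of indices caught for both vectors. By Lemma~\ref{lem:caught}, $H=\{i\in\I:\omega_i\ne0\}$, and $H$ corresponds exactly to the pairs found by Algorithm~\ref{alg:estimate}. Write $\hat{\bv y}_j^s$ for the analogue of $\hat\bx_j^s$ for $\bb$. For $i\in H$ put
\[
\hat a_i=\sigma(i)\hat\bx^1_{J_i^a}[\nu(i)],\qquad\hat b_i=\sigma(i)\hat{\bv y}^2_{J_i^b}[\nu(i)],\qquad\alpha_i=\theta^a_{J_i^a},\qquad\beta_i=\theta^b_{J_i^b}.
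\]
Then $F=\sum_{i\in H}\omega_i\hat a_i\hat b_i$. The families $(\hat a_i)$ and $(\hat b_i)$ are independent, since they use different matrices.

\smallskip\noindent\textbf{Moments of the readings.}
For any fixed $\bv c\in\R^K$,
\[
\langle\bv c,\hat\bx_j^1\rangle=\langle\bv c,\tilde\bx_j\rangle+\langle\bv V_j^1\bv c,\bv V_j^1(\bx_j-\tilde\bx_j)\rangle.
\]
By Lemmas~\ref{lem:cs} and~\ref{lem:caught}, this has mean $\langle\bv c,\bx_j\rangle$ and variance at most $8W\theta_j^2\norm{\bv c}^2/B\le\theta_j^2\norm{\bv c}^2$. Different levels use independent matrices, and the indices in $H$ have distinct names. So for all real $c_i$,
\begin{equation}\label{eq:cov}
\Var\Big[\sum_{i\in H}c_i\hat a_i\Big]\le\sum_{i\in H}c_i^2\alpha_i^2.
\end{equation}
Let $\bar a_i=\E\hat a_i$. Claim 1 of Lemma~\ref{lem:caught} gives $\alpha_i\le2|a_i|$ and $|\bar a_i-a_i|\le\alpha_i/Q$. Hence $\bar a_i^2\le2a_i^2$ and $\E\hat a_i^2\le\bar a_i^2+\alpha_i^2\le6a_i^2$. The same statements hold for $\hat b_i$, $\bar b_i=\E\hat b_i$ and $\beta_i$.

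\smallskip\noindent\textbf{Variance.}
Use the law of total variance, conditioning on $(\hat b_i)$, and apply \eqref{eq:cov} to both families:
\[
\Var[F]\le\sum_{i\in H}\omega_i^2\left(\alpha_i^2\,\E\hat b_i^2+\bar a_i^2\beta_i^2\right)\le6\sum_{i\in H}\omega_i^2\left(\alpha_i^2b_i^2+a_i^2\beta_i^2\right).
\]
If $J_i=0$, then $\omega_i(\alpha_i^2b_i^2+a_i^2\beta_i^2)=\Delta_i^2$. If $J_i\ge1$, the same expression is at most $8\cdot2^{J_i}a_i^2b_i^2\le64\Delta_i^2$, by \eqref{eq:notyet} with $j=J_i-1$. Thus
\begin{equation}\label{eq:var}
\Var[F]\le384\sum_{i\in\I}\omega_i\Delta_i^2.
\end{equation}

\smallskip\noindent\textbf{Bias.}
We have $|\bar a_i\bar b_i-a_ib_i|\le\frac2Q(\alpha_i|b_i|+\beta_i|a_i|)$. Also $\alpha_i\le2\min(|a_i|,\theta^a)$, and likewise for $\beta_i$. Thus
\begin{equation}\label{eq:bias}
|\E F-F^*|\le\frac4Q\sum_{i\in\I}\omega_i\left(\min(|a_i|,\theta^a)|b_i|+\min(|b_i|,\theta^b)|a_i|\right).
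\end{equation}

\smallskip\noindent\textbf{Averaging.}
The right sides of \eqref{eq:var} and \eqref{eq:bias} are non-negative and are defined outside $\mathcal E$ too. We may therefore average them over all the randomness fixed at the start of this proof, using $\E\omega_i=1$. By Jensen's inequality, \eqref{eq:var} contributes at most $\sqrt{384}\,\Delta\le20\Delta$ to the expected error. By Cauchy--Schwarz and Lemma~\ref{lem:theta}, \eqref{eq:bias} contributes at most
$\frac{4\sqrt W}Q(\theta^a\norm{\bb_\I}+\theta^b\norm{\ba_\I})\le\Delta$.
\end{proof}

\myparagraph{Combining the Pieces}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Lemmas~\ref{lem:ideal} and~\ref{lem:noise} give $\E[|F-\langle\ba,\bb\rangle|\cdot\ind{\mathcal E}]\le24\Delta$. So the probability that $\mathcal E$ holds and the error of $F$ exceeds $240\Delta$ is at most $1/10$. (If $\Delta=0$, this probability is zero.) Add the failure probability of Lemma~\ref{lem:good}, and those of Lemmas~\ref{lem:theta} and~\ref{lem:size} for both vectors. The total is at most $1/10+8/128<1/3$. Outside these events the algorithm returns $F$, and by Lemma~\ref{lem:theta} its error is at most
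\[
240\Delta\le240\sqrt{2/k}\,\max\left(\norm{\ba_\I}\norm{\bb_{-k}},\norm{\ba_{-k}}\norm{\bb_\I}\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:one} with the least power of two $k'\ge340^2/\epsilon^2$. Since $k'\ge k$, we have $\norm{\bv v_{-k'}}\le\norm{\bv v_{-k}}$. So one repetition meets the claimed bound with probability at least $2/3$. By Hoeffding's inequality, the median of $O(\log(1/\delta))$ independent repetitions meets it with probability at least $1-\delta$.

One repetition stores at most $16W=O(1/\epsilon^2)$ numbers. It uses $2^{13}+(L+1)(R+2)B$ measurements, where $L=O(\log n)$, $R=O(\log\frac{\log n}\epsilon)$ and $B=O(1/\epsilon^2)$. A product of two CountSketch matrices has a single $\pm1$ in each column, so $\bPi$ has entries in $\{0,\pm1\}$. An index lies in fewer than $2$ of the sets $S_j$ in expectation. Its column therefore has $O(R)$ non-zero entries per repetition in expectation.
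\end{proof}

\subsection{Lower Bound Analysis}\label{app:lower}

We use the instance from Section~\ref{sec:lower}. Any randomness of the estimator is included in the seed. The divergence $\KL$ and the mutual information $\MI$ use natural logarithms. Put
\[
M=\ln(1/\delta)/\epsilon^2,\qquad\lambda=\tfrac12\ln(1/\gamma)=\ln\tfrac1{16\epsilon}.
\]
The hypotheses of Theorem~\ref{thm:lower} give $\lambda\ge1$, $\lambda=\Omega(\log\frac1\epsilon)$ and $|\mathcal Q|=\Omega(\log n)$. For every $q\in\mathcal Q$ they also give
\begin{equation}\label{eq:params}
q\le\epsilon^2=\gamma/256,\qquad q\lambda<1,\qquad\gamma qd\ge\gamma\sqrt n/3\ge85M\ln(1/\delta).
\end{equation}

\myparagraph{From Estimation to Testing}

\begin{lemma}\label{lem:test}
Fix $q\in\mathcal Q$ and let $\mu=qd$. Consider the test that answers $1$ if the estimate is at least $\gamma\mu/4$, and $0$ otherwise. For $c\in\{0,1\}$, it answers $c$ under $P_c$ with probability at least $1-2\delta$.
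\end{lemma}
\begin{proof}
Here $\I=\{i\in U:X_i=Y_i=1\}$, and $\langle\ba,\bb\rangle=\norm{\ba_\I}^2=\norm{\bb_\I}^2=|\I|$. The size $|\I|$ is binomial. Its mean is $q\mu\le\gamma\mu/16$ under $P_0$, and at least $\gamma\mu$ under $P_1$. By Chernoff bounds, each of the following fails with probability at most $e^{-\gamma\mu/48}$:
\[
\norm{\bv X}^2\le2\mu,\qquad\norm{\bv Y}^2\le2\mu,\qquad\norm{\bv G}^2\le2d,\qquad
\begin{cases}|\I|\le\gamma\mu/8&\text{under }P_0,\\|\I|\ge\gamma\mu/2&\text{under }P_1.\end{cases}
\]
By \eqref{eq:params}, $4e^{-\gamma\mu/48}\le\delta$. When all four hold, $\norm\ba,\norm\bb\le2\sqrt\mu$, so the error allowed by \eqref{eq:wmh} is at most $2\epsilon\sqrt{\mu|\I|}=\frac18\sqrt{\gamma\mu|\I|}$. Under $P_0$, an estimate with this error is at most $(\frac18+\frac1{8\sqrt8})\gamma\mu<\gamma\mu/4$. Under $P_1$ it is at least $(1-\frac{\sqrt2}8)|\I|>\gamma\mu/4$. The inputs are independent of the seed, so the estimator exceeds the allowed error with probability at most $\delta$.
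\end{proof}

\myparagraph{The Budget of a Matrix}
Recall $\tau_i$ from \eqref{eq:tau}. The next argument follows \cite{CLM}.

\begin{lemma}\label{lem:leverage}
For every fixed $\bPi\in\R^{r\times n}$, we have $\E_T\sum_{i\in U}\min(1,\tau_i)\le2r$.
\end{lemma}
\begin{proof}
For a set $A$ and $i\in A$, let $\ell_i(A)=\min\{\norm{\bv w}^2:\bPi_A\bv w=\boldsymbol\pi_i\}$. This is the diagonal entry at $i$ of the orthogonal projection onto the row space of $\bPi_A$. Hence $\sum_{i\in A}\ell_i(A)\le r$. For $i\in U$, optimizing over the coefficient $c$ of column $i$ gives
\[
\ell_i(T\cup\{i\})=\min_c\left(c^2+(1-c)^2\tau_i\right)=\frac{\tau_i}{1+\tau_i}\ge\frac12\min(1,\tau_i),
\]
where the value is $1$ if $\tau_i=\infty$. Now choose $i$ uniformly from $U$. Given the set $A=T\cup\{i\}$, the index $i$ is uniform in $A$. So $\E\,\ell_i(A)\le r/(d+1)$. Multiplying by $2d$ proves the lemma.
\end{proof}

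\myparagraph{The Evidence at One Density}
Define
\[
f_q(\tau)=\begin{cases}\gamma^2q\,(e^{\tau/q}-1)&\text{if }\tau\le q\lambda,\\4\gamma q&\text{if }\tau>q\lambda.\end{cases}
\]

\begin{lemma}\label{lem:evidence}
For every $q\in\mathcal Q$, we have $\E\sum_{i\in U}f_q(\tau_i)\ge\frac12\ln(1/\delta)$. The expectation is over the seed and $T$.
\end{lemma}
\begin{proof}
Call $i\in U$ \emph{exposed} if $\tau_i>q\lambda$, and \emph{hidden} otherwise. This depends only on the seed and $T$. Define a hybrid distribution $P_*$ that generates $Y_i$ as in $P_0$ at exposed indices, and as in $P_1$ at hidden ones. We never apply the accuracy guarantee to $P_*$. Let $\bar P_0,\bar P_1,\bar P_*$ be the three laws of $(\text{seed},T,\bPi\ba,\bv Y)$.

Suppose that the test of Lemma~\ref{lem:test} answers $1$ with probability $u$ under $P_*$. Apply data processing to its answer, whose entropy is at most $\ln2$. This gives $\KL(\bar P_*\|\bar P_0)\ge u\ln\frac1{2\delta}-\ln2$ and $\KL(\bar P_*\|\bar P_1)\ge(1-u)\ln\frac1{2\delta}-\ln2$. Hence
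\begin{equation}\label{eq:two}
\KL(\bar P_*\|\bar P_0)+\KL(\bar P_*\|\bar P_1)\ge\ln\tfrac1{8\delta}\ge\tfrac12\ln\tfrac1\delta.
\end{equation}
The seed and $T$ have the same law in all three cases. So we may fix them, bound the two divergences, and average at the end.

\smallskip\noindent\textbf{Exposed indices.}
By data processing, the divergence from $\bar P_1$ is at most the corresponding divergence between the laws of $(\bv X,\bv Y)$. The latter is a sum over the exposed indices. Compared to independence, copying raises the probabilities of $(0,0)$ and $(1,1)$, and multiplies those of $(0,1)$ and $(1,0)$ by $1-\gamma$. Each exposed index thus contributes at most $2q\ln\frac1{1-\gamma}\le4\gamma q=f_q(\tau_i)$.

\smallskip\noindent\textbf{Hidden indices.}
The marginal laws of $\bPi\ba$ and $\bv Y$ are the same under $P_*$ and $P_0$, and under $P_0$ the two are independent. So the divergence from $\bar P_0$ equals $\MI(\bPi\ba;\bv Y)$, computed under $P_*$. Let $\bv Z_i=X_i\boldsymbol\pi_i+\sqrt q\,\bPi\bv G$. Then
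\[
\MI(\bPi\ba;\bv Y)=\sum_{i\in U}\MI(\bPi\ba,Y_{<i};Y_i)\le\sum_{i\in U}\MI(\bv Z_i,X_{\ne i},Y_{<i};Y_i)=\sum_{i\in U}\MI(\bv Z_i;Y_i).
\]
The first step is the chain rule, using that the $Y_i$ are independent. The second holds because $\bPi\ba$ is a function of $\bv Z_i$ and $X_{\ne i}$. The third holds because $(X_{\ne i},Y_{<i})$ is independent of $(\bv Z_i,Y_i)$. Exposed indices contribute zero to the last sum.

Fix a hidden $i$. Let $\rho_x$ be the law of $\bv Z_i$ given $X_i=x$, and let $\rho=(1-q)\rho_0+q\rho_1$. Take $\bv w$ attaining \eqref{eq:tau}, viewed as a vector supported on $T$. Then $\bv Z_i=\bPi(X_i\bv w+\sqrt q\,\bv G)$. Data processing for the $\chi^2$ divergence gives
\[
\chi^2(\rho_1\|\rho_0)\le\chi^2\big(\mathcal N(\bv w,q\bv I_T)\,\|\,\mathcal N(\bv 0,q\bv I_T)\big)=e^{\tau_i/q}-1.
\]
The joint law of $(X_i,Y_i)$ is symmetric. So given $Y_i=y$, the variable $X_i$ equals $y$ with probability $\gamma$ and is a fresh Bernoulli$(q)$ otherwise. The conditional law of $\bv Z_i$ is therefore $\rho+\gamma(\rho_y-\rho)=\rho+\gamma(y-q)(\rho_1-\rho_0)$. Below we identify each law with its density with respect to $\rho_0$. Using $\KL\le\chi^2$ and $\rho\ge(1-q)\rho_0$,
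\[
\MI(\bv Z_i;Y_i)\le\gamma^2q(1-q)\int\frac{(\rho_1-\rho_0)^2}{\rho}\le\gamma^2q\,\chi^2(\rho_1\|\rho_0)\le f_q(\tau_i).
\]
Adding the two bounds, averaging, and comparing with \eqref{eq:two} proves the lemma.
\end{proof}

\myparagraph{Summing over Densities}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $q\lambda<1$, we have $f_q(\tau)=f_q(\min(1,\tau))$. Fix $\tau\in[0,1]$ and split $\mathcal Q$ into three ranges.
\begin{itemize}
\item If $q\ge\tau$, then $f_q(\tau)\le2\gamma^2\tau$, because $e^x-1\le2x$ on $[0,1]$. These terms sum to at most $2\gamma^2\tau|\mathcal Q|$.
\item If $\tau/\lambda\le q<\tau$, then $f_q(\tau)\le\gamma^2e^\lambda q=\gamma e^{-\lambda}q\le\gamma q/\lambda$. The densities are distinct powers of two, so these terms sum to at most $2\gamma\tau/\lambda$.
\item If $q<\tau/\lambda$, then $f_q(\tau)=4\gamma q$. These terms sum to at most $8\gamma\tau/\lambda$.
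\end{itemize}
The law of the seed and $T$ does not depend on $q$. Summing Lemma~\ref{lem:evidence} over $\mathcal Q$ and applying Lemma~\ref{lem:leverage} yields
\[
\frac{|\mathcal Q|}2\ln\frac1\delta\le\left(2\gamma^2|\mathcal Q|+\frac{10\gamma}\lambda\right)\E\sum_{i\in U}\min(1,\tau_i)\le2r\left(2\gamma^2|\mathcal Q|+\frac{10\gamma}\lambda\right).
\]
It follows that $r\ge\frac1{48}\ln\frac1\delta\cdot\min(\gamma^{-2},\lambda|\mathcal Q|/\gamma)$. Substituting $\gamma=256\epsilon^2$, $\lambda=\Omega(\log\frac1\epsilon)$ and $|\mathcal Q|=\Omega(\log n)$ gives the theorem.
\end{proof}

\end{document}
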